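# MINIMAL CUTS AND THE ERROR OF INTEGRATION BY STOCHASTIC SEARCH IN A CONVEX DOMAIN

Claude

*Autonomous unpublished manuscript*

**1.** Borovkov [5] extended the planar search strategy of Lalley and Robbins [15] to convex domains in $R^m$ and turned it into a Monte Carlo method. A particle crosses the domain along straight lines, and after each hit it leaves the boundary in a direction drawn from the cosine law. His theorem states that, for a smooth boundary, the hitting points and the trajectory are ergodic with uniform stationary laws. One run therefore estimates both surface and volume averages. The theorem does not say how long the run must be.

We bound this length from above and from below for every bounded convex domain, with no assumption of smoothness or curvature. For bounded integrands and a stationary start, the two bounds agree up to logarithmic factors. They depend only on the surface-to-volume ratio and on the spread of the domain. We also bound the time needed to forget a fixed starting point. The upper bounds rest on a geometric fact: the flow of the chain out of any part of the boundary equals, up to an absolute constant, the least area needed to cut that part off.

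Let $\Omega\subset R^m$, $m\ge2$, be bounded, open and convex, with volume $V$, surface area $S$, diameter $D$ and inradius $r$. Let $\sigma$ be the area measure on $\partial\Omega$, let $\nu=\sigma/S$, and let $\mu$ be the uniform distribution on $\Omega$. Denote by $\lambda$ the largest eigenvalue of the covariance matrix of $\mu$, and by $a^2$ the least constant in the Poincaré inequality $\operatorname{Var}_\mu u\le a^2\int|\nabla u|^2d\mu$. Put
$$\tau=a^2S^2/V^2,\qquad \tau_0=\lambda S^2/V^2 .$$
Throughout, $c$ and $C$ are positive absolute constants which may change from line to line.

Clearly $\tau_0\le\tau$. Klartag [13] proved a bound giving $\tau\le C\tau_0\log m$, and the recent proof of the Kannan–Lovász–Simonovits conjecture [2] gives $\tau\le C\tau_0$. Neither result is used in the proof of our theorem.

A point $y\in\partial\Omega$ is *regular* if it has a unique inner unit normal $n_y$. Almost every boundary point is regular. From a regular point $P_i$ the particle flies with unit speed, in an inward direction whose density is proportional to its scalar product with $n_{P_i}$. It meets the boundary at $P_{i+1}$, which is again regular a.s. Let $X(t)$ be its position, $T_n$ the time of arrival at $P_n$, and $\Pi$ the transition kernel of $\{P_i\}$. For a Borel set $A\subset\partial\Omega$ define
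$$Q(A)=\int_A\Pi(y,\partial\Omega\setminus A)\,\sigma(dy),\qquad
\operatorname{cut}(A)=\inf_u\Big\{\int_\Omega|\nabla u|\,dx+\int_{\partial\Omega}|u-\mathbf 1_A|\,d\sigma\Big\},$$
where $u$ runs over the Lipschitz functions on $\overline\Omega$. The second quantity is the functional form of the least area of a surface separating $A$ from the rest of the boundary. Finally, the mean chord length is
$$\bar\ell=\frac{2\sqrt\pi\,\Gamma(\frac{m+1}2)}{\Gamma(\frac m2)}\cdot\frac VS .$$

**Theorem.** *The following statements hold for every bounded convex domain $\Omega\subset R^m$, $m\ge2$.*

(a) *For every Borel set $A\subset\partial\Omega$,*
$$c\operatorname{cut}(A)\le Q(A)\le\operatorname{cut}(A).\tag{1}$$

(b) *Let $P_0$ have the law $\nu$. For $g\in L^4(\nu)$, Borel $f:\Omega\to[-1,1]$ and $n\ge1$,*
$$\mathbf E\Big(\frac1n\sum_{i=1}^ng(P_i)-\int g\,d\nu\Big)^2\le\frac{C\tau}n\|g\|_4^2,\tag{2}$$
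$$\mathbf E\Big(\frac1{n\bar\ell}\int_0^{T_n}f(X(t))\,dt-\int f\,d\mu\Big)^2\le\frac{C\tau}n.\tag{3}$$
*The bound* (3) *also holds with $T_n$ in place of $n\bar\ell$.*

(c) *There is a half-space $H$ with the following property. If $P_0$ has the law $\nu$ and $n\le c\tau_0/\log(2+\tau_0)$, then the trajectory on $[0,T_n]$ lies in $H$ with probability at least $1/128$, and avoids $H$ with probability at least $1/128$. For the same $n$, and some initial density bounded by $64$ with respect to $\nu$, the law of $P_n$ is at total variation distance at least $1/128$ from $\nu$. If the areas of all hyperplane projections of $\Omega$ are within a factor $K$ of each other, the logarithm may be replaced by $K$.*

(d) *If $P_0$ has a density bounded by $M$ with respect to $\nu$, then*
$$\|\operatorname{Law}(P_n)-\nu\|_{TV}\le CM\exp\big(-c(n/\tau)^{1/3}\big).\tag{4}$$
*Suppose instead that $P_0$ is a fixed regular point. Let $0<\varepsilon\le1/2$, and let $\ell_0\in(0,D]$ satisfy $\mathbf P(|P_1-P_0|<\ell_0)\le\varepsilon/2$. Then the distance in* (4) *is at most $\varepsilon$ as soon as*
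$$n\ge\frac C{r^2}\Big(m^2aD+m^2a^2\log\frac1\varepsilon+mD^2\log\frac{2D}{\ell_0}\Big).\tag{5}$$

Thus $C\tau/\varepsilon^2$ stationary flights estimate surface and volume averages of functions bounded by one with root mean square error $\varepsilon$. With fewer than $c\tau_0/\log(2+\tau_0)$ flights, the empirical averages fail already for the indicator of a half-space. We do not close the logarithmic gap in general.

**Remark.** On polytopes the chain $\{P_i\}$ is the running shake-and-bake algorithm of Boender et al. [4]. Comets, Popov, Schütz and Vachkovskaia [6] proved exponential ergodicity in a wide class of domains, without rates explicit in the dimension.

The closest earlier result is that of Dieker and Vempala [7]. They assume that an inner ball of radius $r_0$ touches every boundary point and that the initial density is at most $M$. They then obtain the mixing time $O((mD/r_0)^2\log(M/\varepsilon))$, show that the order $(mD/r_0)^2$ is needed for a cylinder, and ask whether the curvature assumption can be removed. The bounds of Fétique [8] also assume bounded curvature, and a rate for polytopes is listed as open in [10].

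Since $a\le D$, formula (5) gives $O((mD/r)^2\log(1/\varepsilon))$ flights from a single point whenever $\ell_0\ge\varepsilon^mD$. Parts (a)–(c) describe each individual domain, rather than the worst one in a class.

Kook and Vempala [14] have related hit-and-run, a different chain, to the Poincaré constant. For smooth $A$, the flow $Q(A)$ is a multiple of the Banchoff–Pohl area [1] of the relative boundary of $A$. The upper bound in (1) is essentially Crofton's formula, so the content of (a) is the lower bound.

**2.** The theorem gives a rule for using the method. One discards the number of flights in (5) and averages over the next $n$. By coupling, the probability of any error event then exceeds its stationary value by at most $\varepsilon$. In a polytope, $\ell_0$ may be taken as the distance from $P_0$ to the facets not containing it. The choice $f\equiv1$ in (3) estimates $V/S$ with relative error $O(\sqrt{\tau/n})$.

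Since $rS\le mV$, we always have $\tau\le(ma/r)^2\le(mD/r)^2$. The table gives the orders of these quantities in three cases.

| $\Omega$ | $\tau$ | $(ma/r)^2$ | $(mD/r)^2$ |
|---|---|---|---|
| ball | $m$ | $m$ | $m^2$ |
| cube | $m^2$ | $m^2$ | $m^3$ |
| $(0,1)\times(0,L)^{m-1}$, $L\ge m$ | $L^2$ | $m^2L^2$ | $m^3L^2$ |

The bounds (2)–(4) cannot be obtained from the spectral gap alone. For large $m$ consider
$$\Omega=\{(s,m^{3/2}t,x):\ 0<s<t<1,\ x\in R^{m-2},\ |x|<m(1+t)\}.$$
The density of $t$ is proportional to $t(1+t)^{m-2}$. Hence $\lambda=O(m)$, $S/V=O(1)$ and $\tau_0=O(m)$. On the other hand, apply (1) to the boundary sets $\{t<t_0\}$, cut off by hyperplanes, and let $t_0\to0$. This shows that the inverse spectral gap is at least $m^{3/2}/2$. The slow part of this boundary is too small to affect the integrals.

**3.** We begin the proof with some formulae for chords. Let $Z$ be a standard Gaussian vector in $R^m$, with law $\gamma$. For $x\in\overline\Omega$ and $v\ne0$ put
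$$t(x,v)=\max\{t\ge0:x+tv\in\overline\Omega\},\qquad e(x,v)=x+t(x,v)v,$$
and let $\ell(x,v)=t(x,v)+t(x,-v)$. Then
$$\Pi(y,B)=\sqrt{2\pi}\,\mathbf E[(Z\cdot n_y)_+;\ e(y,Z)\in B].$$

Projection along $v$ carries $(v\cdot n_y)_+\sigma(dy)$ to $|v|$ times the Lebesgue measure on the projection of $\Omega$. Write $y_\pm=e(x,\pm v)$. For $\Psi\ge0$, Fubini's theorem gives
$$\int_\Omega\frac{\Psi(y_-,y_+)}{\ell(x,v)}\,dx=\int_{\partial\Omega}(v\cdot n_y)_+\Psi(y,e(y,v))\,\sigma(dy).\tag{6}$$
For $v=Z$ the expectation of the right side is $(2\pi)^{-1/2}S\,\mathbf E_\nu\Psi(P_0,P_1)$. The symmetry of $Z$ shows that $\Pi$ is reversible with respect to $\nu$. Taking for $\Psi$ the integral of $f$ over the chord, we get
$$\mathbf E_\nu\int_0^{T_1}f(X(t))\,dt=\bar\ell\int f\,d\mu,\qquad \bar\ell=\sqrt{2\pi}\,\mathbf E|Z|\,V/S .$$

Put
$$h(v)=\int(v\cdot n_y)_+\,d\sigma=\tfrac12\int|v\cdot n_y|\,d\sigma,\qquad\eta=\sqrt{2\pi}\,h(Z)/S .$$
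The function $h$ is a norm and $\mathbf E\eta=1$. If $\eta\le s$, then $\nu\{y:|Z\cdot n_y|\le2s\}\ge1/2$ by Markov's inequality. Taking expectations gives
$$\mathbf P(\eta\le s)\le4s.\tag{7}$$

The chord length is a concave function on the projection of $\Omega$. By Berwald's inequality, the $k$th moment of a nonnegative concave function on a convex body is at most $k!$ times the $k$th power of its mean. Therefore
$$\int(v\cdot n_y)_+t(y,v)^k\,d\sigma\le k!\,V^kh(v)^{1-k},\qquad k=1,2,\dots\tag{8}$$

For a unit vector $\theta$, conditioning on lines parallel to $\theta$ gives $\int\ell(x,\theta)^2d\mu\le12\lambda$. Also $\int\ell(x,\theta)^{-1}d\mu=h(\theta)/V\le S/(2V)$. Jensen's inequality and (6) now yield
$$\tau\ge\tau_0\ge\tfrac13,\qquad\mathbf E_\nu|P_1-P_0|^2\le\bar\ell\sqrt{12\lambda}.\tag{9}$$

**4.** We prove (a). For Lipschitz $u$, formula (6) gives
$$S\,\mathbf E_\nu|u(P_0)-u(P_1)|\le\sqrt{2\pi}\int_\Omega\mathbf E|Z\cdot\nabla u|\,dx=2\int_\Omega|\nabla u|\,dx .$$
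Since $2Q(A)=S\,\mathbf E_\nu|\mathbf 1_A(P_0)-\mathbf 1_A(P_1)|$, the upper bound in (1) follows from the triangle inequality.

For the lower bound, call the points of $A$ black and the other boundary points white. We extend this colouring into $\Omega$ by looking along long rays. Comparing nearby points at a local scale is an idea from [17] and [7].

Let $\Omega^*$ consist of $\Omega$ and the regular boundary points. For $x\in\Omega^*$, the function $s\mapsto\mathbf P(t(x,Z)>s)$ decreases continuously and strictly on $(0,\infty)$, from $1$ or $1/2$ to $0$. Let $\delta(x)$ be the point where it equals $1/4$. Call $v$ *long* at $x$ if $t(x,v)>\delta(x)$, and put
$$w(x)=4\,\mathbf P\big(Z\text{ is long at }x,\ e(x,Z)\in A\big).$$

**Lemma 1.** *For $x,x'\in\Omega^*$ we have $|w(x)-w(x')|\le16|x-x'|/\delta(x)$.*

*Proof.* Let $\gamma_t$ be the density of $tZ$. For $x\in\overline\Omega$, the substitution $v=(z-x)/t$ shows that the pair $(t(x,Z),e(x,Z))$ has, on $\{t>0\}$, the density
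$$k_x(t,z)=t^{-1}\,\big((x-z)\cdot n_z\big)\,\gamma_t(z-x)$$
with respect to $dt\,\sigma(dz)$. Its derivative in $x$ along a unit vector $\theta$ is
$$t^{-1}(\theta\cdot n_z)\gamma_t(z-x)+t^{-2}\big(\theta\cdot(z-x)\big)k_x(t,z).$$

Almost every line parallel to $\theta$ meets $\partial\Omega$ at most twice, so $\int|\theta\cdot n_z|\gamma_t(z-x)\,d\sigma\le1/t$. Thus the absolute value of the first term has integral at most $1/s$ over $\{t>s\}$. For the second term this integral is $\mathbf E[|\theta\cdot Z|/t(x,Z);\,t(x,Z)>s]\le1/s$. Hence the $L^1$ distance between $k_x$ and $k_{x'}$ on $\{t>\delta(x)\}$ is at most $2|x-x'|/\delta(x)$.

In particular, $\mathbf P(t(x',Z)>\delta(x))$ differs from $1/4$ by at most this amount. So changing the threshold at $x'$ from $\delta(x)$ to $\delta(x')$ costs at most the same amount again. ∎

Let $\Omega_0=\{x\in\Omega:1/4<w(x)<3/4\}$. The next lemma is the main step. It is proved in random plane sections, which keeps the dimension out of the constant.

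**Lemma 2.** $\displaystyle\int_{\Omega_0}\frac{dx}{\delta(x)}\le CQ(A)$.

*Proof.* Let $G$ be an $m\times2$ matrix with independent standard Gaussian entries. Let $b,b'$ be uniform on the unit circle, with $G,b,b'$ independent. For $x\in\Omega$ consider the plane convex domain
$$\Delta=\{\xi\in R^2:x+G\xi\in\Omega\},\tag{10}$$
whose boundary inherits the colouring.

Let $\chi(y,z)$ be the indicator that $y$ and $z$ have different colours. For regular $y$ put
$$\rho_G(y)=\frac{\mathbf E_{b'}\big[(Gb'\cdot n_y)_+\,\chi(y,e(y,Gb'))\big]}{\mathbf E_{b'}(Gb'\cdot n_y)_+}.$$
When $y$ corresponds to a point of $\partial\Delta$, this is the probability that a planar cosine-law flight in $\Delta$ from that point changes colour. With $y_\pm=e(x,\pm Gb)$, let
$$J=\chi(y_-,y_+)+\rho_G(y_-)+\rho_G(y_+).$$
Apply (6) for fixed $G$ and $b$, and then average over $b$. The denominator of $\rho_G$ cancels. Since $Gb$ and $Gb'$ are standard Gaussian, each of the three terms contributes $2Q(A)/\sqrt{2\pi}$, and
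$$\int_\Omega\mathbf E\frac J{\ell(x,Gb)}\,dx=\frac{6\,Q(A)}{\sqrt{2\pi}}.\tag{11}$$

Call $v$ *short* at $x$ if neither $v$ nor $-v$ is long. Short vectors have $\gamma$-measure at least $1/2$ and satisfy $\ell(x,v)\le2\delta(x)$. By (11) it suffices to show that
$$\mathbf E[J;\ Gb\text{ is short}]\ge c\qquad\text{for every }x\in\Omega_0.\tag{12}$$

This is clear if the short vectors whose chords have ends of different colours have measure at least $1/6$. Otherwise, exchanging the colours if necessary, the set $U$ of short vectors with two black ends has $\gamma(U)\ge1/6$. Since $x\in\Omega_0$, the set $U'$ of long vectors with a white end has $\gamma(U')\ge1/16$.

For fixed $b,b'$, the vectors $Gb$ and $Gb'$ have cross-covariance $(b\cdot b')I$. By the Hermite expansion, any two square integrable functions of them have correlation at most $|b\cdot b'|$ in absolute value. Hence
$$\mathbf P(Gb\in U,\ Gb'\in U')\ge\mathbf E\big(\tfrac1{96}-\tfrac14|b\cdot b'|\big)_+=:c_0>0.\tag{13}$$

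Fix $G$ and $b$ with $Gb\in U$. The points $y_\pm$, which are a.s. regular, correspond to black points $\xi_\pm\in\partial\Delta$ with $|\xi_\pm|\le\delta(x)$ and $0\in[\xi_-,\xi_+]$. The directions $b'$ with $Gb'\in U'$ lead from $0$ to a white set $B\subset\partial\Delta\cap\{|\zeta|>\delta(x)\}$. Let $\alpha$ and $\alpha_\pm$ be the angles under which $B$ is seen from $0$ and from $\xi_\pm$.

An arc element $ds$ at $\zeta$ is seen from $\xi$ under the angle $d_\zeta(\xi)|\zeta-\xi|^{-2}ds$, where $d_\zeta$ is the distance to the tangent at $\zeta$. The function $d_\zeta$ is affine on $\overline\Delta$, so $d_\zeta(0)\le d_\zeta(\xi_-)+d_\zeta(\xi_+)$. Also $|\zeta-\xi_\pm|\le2|\zeta|$ on $B$. Therefore
$$\alpha\le4(\alpha_-+\alpha_+).$$

Under the planar cosine law, a set of inward directions of angular measure $\beta$ has probability at least $1-\cos(\beta/2)\ge\beta^2/\pi^2$. Thus $J\ge(\alpha/2\pi)^2/16$. By (13), $\mathbf E[\alpha/2\pi;\,Gb\in U]\ge c_0$, and Jensen's inequality gives (12). ∎

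Now let $u=\min\{1,(2w-\frac12)_+\}$. By Lemma 1, $u$ is continuous on $\Omega^*$ and locally Lipschitz in $\Omega$, with $|\nabla u|\le32\,\delta^{-1}\mathbf 1_{\Omega_0}$ a.e. Lemma 2 gives $\int|\nabla u|\,dx\le CQ(A)$.

Suppose that $u(y)\ne\mathbf 1_A(y)$ at a regular point $y$. Then the inward vectors leading from $y$ to the other colour have $\gamma$-measure at least $1/16$. Since $\mathbf P(0<Z\cdot n_y<1/16)<1/32$, the chain changes colour from $y$ with probability at least $c$. Hence $\int|u-\mathbf 1_A|\,d\sigma\le CQ(A)$.

Finally, place the origin in $\Omega$. The functions $u(sx)$, $s<1$, are Lipschitz on $\overline\Omega$. As $s\uparrow1$, both of their integrals converge to those of $u$. This proves (a).

**5.** We next bound the cuts from below. We use Klartag's needle decomposition [12, Theorems 1.2 and 1.5] in the following form.

Let $F$ be bounded and measurable with $\int F\,d\mu=0$. Then $\mu$ is a mixture of probability measures $\mu_I$ with $\int F\,d\mu_I=0$, each of which is a point mass or has a log-concave density on a segment $I$. Moreover, there is a single $1$-Lipschitz function on $\Omega$ whose restriction to almost every such segment is an arc-length coordinate. As in [12, Section 5], this function serves to control the variances of the needles.

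**Lemma 3.** *Let $0<p\le1/2$, and let $u:\overline\Omega\to[0,1]$ be Lipschitz with $\mu(u=0)\ge1/2$ and $\int u\,d\nu\ge p/2$. Then*
$$\int|\nabla u|\,d\mu\ge\frac{cp}{a\log(1/p)}.$$

*Proof.* The function $d(x)=\operatorname{dist}(x,\partial\Omega)$ is concave, and $\mu(d<s)\le sS/V$. Put $d_0=V/(4S)$ and $W=\{u=0,\ d\ge d_0\}$, so that $\mu(W)\ge1/4$. As $\varepsilon\to0$,
$$\beta:=\int_{\{d<\varepsilon\}}u\,d\mu=\frac{\varepsilon S}V\Big(\int u\,d\nu+o(1)\Big).$$
Fix $\varepsilon<d_0/2$ with $\beta\ge\varepsilon p/(16d_0)$, and decompose $\mu$ with $F=u\mathbf 1_{\{d<\varepsilon\}}-\beta$.

The needles with $\mu_I(W)\ge1/8$ have total weight at least $1/8$. They are not point masses, because $F\ne0$ on $W$. Let $s_I^2$ be the variance of $\mu_I$. The Poincaré inequality for the $1$-Lipschitz function above shows that the mean of $s_I^2$ is at most $a^2$. So the needles with $\mu_I(W)\ge1/8$ and $s_I\le4a$ have weight at least $1/16$.

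Take such a needle, with density $q$. Place its origin at a point of $W$ between the quantiles of orders $1/32$ and $31/32$. The standard bounds for log-concave densities on the line give
$$q(0)\ge c/s_I,\qquad q(x)\le(C/s_I)\,e^{-c|x|/s_I}.\tag{14}$$

One side of the needle, say $(0,x_1)$, carries at least half of $\int_{\{d<\varepsilon\}}u\,d\mu_I=\beta$. By concavity $d(x)\ge d_0(1-x/x_1)$ there. So $d<\varepsilon$ only within distance $x_1\varepsilon/d_0$ of $x_1$, and some $x\in(x_1/2,x_1)$ satisfies
$$u(x)q(x)\ge p/(32x_1).$$
Since $u\le1$, (14) forces $x_1\le Cs_I\log(1/p)$. Using $u(0)=0$, log-concavity and (14), we obtain
$$\int|\nabla u|\,d\mu_I\ge u(x)\min\{q(0),q(x)\}\ge c\,u(x)q(x)\ge\frac{cp}{a\log(1/p)}.$$
Averaging over the needles finishes the proof. ∎

**Lemma 4.** *If $0<\nu(A)=p\le1/2$, then*
$$\frac{Q(A)}{\sigma(A)}\ge\frac c{\sqrt\tau\,\log(1/p)}\qquad\text{and}\qquad\frac{Q(A)}{\sigma(A)}\ge c\,\varphi(p),\tag{15}$$
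*where*
$$\varphi(p)=\min\Big\{\frac rD,\ \frac rm\max\Big(\frac1a,\frac{\log(1/p)}D\Big)\Big\}.$$

*Proof.* By (a), it suffices to bound the functional defining $\operatorname{cut}(A)$ for each Lipschitz $u$. Both right sides in (15) are bounded by absolute constants, so we may assume that $\int|u-\mathbf 1_A|\,d\nu\le p/8$. Then $\{u\ge3/4\}$ and $\{u\le1/4\}$ both have $\nu$-measure at least $p/2$. Replacing $u$ by $1-u$ if needed, assume also that $\mu(u>1/2)\le1/2$. Lemma 3, applied to $u_1=\min\{1,(8u-5)_+\}$, gives the first bound.

For the second bound, put the origin at the centre of a largest inscribed ball. The divergence theorem for the field $u_1(x)x$ gives
$$\tfrac12rpS\le mV\mu(u>\tfrac58)+8D\int_\Omega|\nabla u|\,dx .$$
If the last term is at least $rpS/4$, we are done. Otherwise $\mu(u>5/8)\ge s:=rpS/(4mV)$, and $s\le p$. Thus $s\le\mu(u>t)\le1/2$ for $1/2<t<5/8$.

A subset of $\Omega$ of $\mu$-measure $x\le1/2$ has $\mu$-boundary measure at least $cx/a$ by [16], and at least $cx\log(1/x)/D$ by [3]. The coarea inequality therefore gives
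$$\int_\Omega|\nabla u|\,dx\ge cVs\max\{1/a,\ \log(1/s)/D\}\ge cpS\varphi(p).\qquad∎$$

**6.** In a thin plate the chain nearly alternates between the two faces, and Lemma 4 does not detect this. The next lemma controls such periodicity. Norms and variances now refer to $\nu$, with $\|\cdot\|=\|\cdot\|_2$, and
$$\mathcal E_\pm(g)=\langle g,(I\pm\Pi)g\rangle=\tfrac12\mathbf E_\nu\big(g(P_0)\pm g(P_1)\big)^2 .$$

**Lemma 5.** *For $g\in L^2(\nu)$ we have $\|g\|^2\le C\operatorname{Var}|g|+C\tau\,\mathcal E_+(g)$.*

*Proof.* First let $\Delta$ be a plane convex domain whose John ellipse has semiaxes $s_1\ge s_2$. Denote its normalized arc length by $\nu_\Delta$ and its form by $\mathcal E_+^\Delta$. We claim that
$$\mathcal E_+^\Delta(g)\ge c(s_2/s_1)^2\int g^2\,d\nu_\Delta.\tag{16}$$
The stationary law of a flight, multiplied by the perimeter, is the measure $d_y(z)d_z(y)\,ds\,ds/(2|y-z|^3)$.

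Suppose that $\Delta$ lies between the discs of radii $1$ and $2$ about $0$. Then arc length is comparable to polar angle. If the polar angles of $y$ and $z$ are within $1/2$ of being opposite, then $[y,z]$ meets the disc of radius $1/2$. Hence $d_y(z),d_z(y)\ge1/2$, and the density above is at least $c$. Averaging over this range of angles is an operator on the circle with eigenvalues $1$ and $(-1)^k\sin(k/2)/(k/2)>-0.96$, $k\ge1$. This proves (16) for such $\Delta$.

A general $\Delta$ is the image of such a domain under an affine map with singular values $s_1,s_2$. This map multiplies the measure of flights by at least $(s_1s_2)^2/s_1^3$, and arc length by at most $s_1$. So (16) holds in general.

Now let $\Delta$ be the section (10), with $x$ drawn from $\mu$ independently of $G$. Put $\kappa=\text{perimeter}(\Delta)/(\pi\,\text{area}(\Delta))$, which is comparable to $1/s_2$. Given $G$ and the plane $x+GR^2$, the point $x$ is uniform in the section. Applying (6) in $\Delta$ and in $\Omega$ gives
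$$\mathbf E_\nu\Psi(P_0,P_1)=\mathbf E\big[(\kappa/\bar\kappa)\,\mathbf E_\Delta\Psi\big],\qquad\bar\kappa=\mathbf E\kappa=\frac S{\sqrt{2\pi}\,V},\tag{17}$$
where $\mathbf E_\Delta$ refers to a stationary flight in $\Delta$.

We show that, for a large absolute constant $N$, the event
$$\mathcal G=\{V/(NS)\le s_2\le NV/S,\ \ s_1\le N\sqrt\lambda\}$$
has probability at least $1/2$.

The lower bound on $s_2$ fails with probability at most $C/N$, by Markov's inequality for $\kappa$.

For the upper bound on $s_2$, note that, given the section, $x$ lies in the half-size John ellipse with probability at least $1/16$. In that case $\ell(x,Gb)\ge s_2$. By (8), $\int\ell(x,Z)\,d\mu\le CV/(S\eta)$. Together with (7) this gives
$$\mathbf P(s_2>NV/S)\le16\,\mathbf P(\ell(x,Z)>NV/S)\le CN^{-1/2}.$$

To bound $s_1$, use the coordinates $G^+x$ on the sections, where $G^+$ is the pseudoinverse. Conditioning does not increase the mean variance, so $\mathbf E(s_1^2\mid G)\le C\lambda\|G^+\|_{op}^2$. The least singular value of $G$ is at least that of its upper $2\times2$ block. Hence $\mathbf P(s_1>N\sqrt\lambda)\to0$ as $N\to\infty$, uniformly in $m$ and $\Omega$.

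Consider the measure $\nu'=\mathbf E[(\kappa/\bar\kappa)\mathbf 1_{\mathcal G}\,\nu_\Delta]$ on $\partial\Omega$. It has mass at least $c$, and $\nu'\le\nu$ by (17). By (16) and (17), $\int g^2d\nu'\le C\tau\mathcal E_+(g)$. Therefore
$$c\|g\|_1^2\le2\int g^2d\nu'+2\int(|g|-\|g\|_1)^2d\nu'\le C\tau\mathcal E_+(g)+2\operatorname{Var}|g| .$$
Since $\|g\|^2=\|g\|_1^2+\operatorname{Var}|g|$, the lemma follows. ∎

The passage from flows to decay follows the methods of $s$-conductance [18] and of the spectral profile [9]. Put $\mathcal D(g)=\|g\|^2-\|\Pi g\|^2$.

**Lemma 6.** *For bounded $g$ with $\int g\,d\nu=0$ and for $0<p\le1/2$,*
$$\|g\|^2\le C\tau\log^2(1/p)\,\mathcal D(g)+Cp\|g\|_\infty^2,\tag{18}$$
$$\|g\|^2\le C\varphi(p)^{-2}\mathcal D(g)+8\|g\|_1^2/p,\tag{19}$$
$$\|g\|^2\le C(ma/r)^2\,\mathcal D(g).\tag{20}$$

*Proof.* For bounded $\psi\ge0$, the Cauchy–Schwarz inequality gives
$$\frac1S\int_0^\infty Q(\{\psi^2>t\})\,dt=\tfrac12\mathbf E_\nu|\psi^2(P_0)-\psi^2(P_1)|\le\sqrt{2\mathcal E_-(\psi)}\,\|\psi\| .$$
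By Lemma 4, $Q(A)/S\ge c(\nu(A)-p)/(\sqrt\tau\log(1/p))$ when $\nu(A)\le1/2$. Since $\varphi$ is nonincreasing, also $Q(A)/S\ge c\varphi(p)\nu(A)$ when $\nu(A)\le p$. Consequently
$$\|\psi\|^2\le C\tau\log^2(1/p)\,\mathcal E_-(\psi)+2p\|\psi\|_\infty^2\qquad\text{if }\nu(\psi>0)\le\tfrac12,$$
$$\|\psi\|^2\le C\varphi(p)^{-2}\mathcal E_-(\psi)\qquad\text{if }\nu(\psi>0)\le p.\tag{21}$$

Apply these bounds to the positive and negative parts of a bounded function $F$ minus its median, with $p=1/2$ in (21). Since $D\le Cm\sqrt\lambda\le Cma$ (see [11]), we get
$$\operatorname{Var}F\le C\tau\log^2(1/p)\,\mathcal E_-(F)+Cp\|F\|_\infty^2,\qquad\operatorname{Var}F\le C(ma/r)^2\mathcal E_-(F).$$
We have $\mathcal E_-(|F|)\le\mathcal E_\pm(F)$ and $\tau\le(ma/r)^2$. So, by Lemma 5, both inequalities also hold with $\|F\|^2$ on the left and $\mathcal E_+$ on the right. Next, (21) for $\psi=(|F|-\|F\|_1/p)_+$ gives, for either sign,
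$$\|F\|^2\le C\varphi(p)^{-2}\mathcal E_\pm(F)+2\|F\|_1^2/p .$$

Finally, write $g=F_1+F_2$ with $F_1=(g+\Pi g)/2$ and $F_2=(g-\Pi g)/2$. Both have mean zero, and their $L^1$ and $L^\infty$ norms do not exceed those of $g$. By the spectral theorem, $\mathcal E_-(F_1)$ and $\mathcal E_+(F_2)$ are at most $\mathcal D(g)/2$. The three claims follow from $\|g\|^2\le2\|F_1\|^2+2\|F_2\|^2$. ∎

**7.** We prove (d). Let $g$ be bounded with mean zero, and put $v_k=\|\Pi^kg\|^2$. Then $\mathcal D(\Pi^kg)=v_k-v_{k+1}$, and iteration of (18) gives
$$v_k\le\Big(Cp+\exp\Big(-\frac{ck}{\tau\log^2(1/p)}\Big)\Big)\|g\|_\infty^2 .$$
Choosing $\log(1/p)=1+(k/\tau)^{1/3}$, we obtain
$$\|\Pi^kg\|\le C\exp\big(-c(k/\tau)^{1/3}\big)\|g\|_\infty.\tag{22}$$
Take for $g$ the initial density minus one. By reversibility, (22) implies (4).

For this $g$ we also have $v_0\le M$ and $\|\Pi^kg\|_1\le2$. When $2^{j+6}\le v_k<2^{j+7}$ with $j\ge1$, use (19) with $p=2^{-j}$. It gives $v_k-v_{k+1}\ge c\varphi(2^{-j})^2v_k$. So the sequence spends at most
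$$C\varphi(2^{-j})^{-2}\le Cr^{-2}\big(D^2+m^2\min\{a^2,D^2/j^2\}\big)$$
steps in this range. Since $\sum_{j\ge1}\min\{a^2,D^2/j^2\}\le2aD$, it falls below $128$ within $Cr^{-2}(D^2\log M+m^2aD)$ steps. By (20), a further $C(ma/r)^2\log(1/\varepsilon)$ steps bring the total variation distance below $\varepsilon/2$.

Now let $P_0=y$ be fixed, and let $\omega_k$ be the volume of the unit ball in $R^k$. The density of $\Pi(y,\cdot)$ with respect to $\sigma$ is at most $\omega_{m-1}^{-1}|z-y|^{1-m}$, and $S\le m\omega_mD^{m-1}$. Conditioned on $|P_1-y|\ge\ell_0$, the point $P_1$ therefore has density at most $M=3m(D/\ell_0)^{m-1}$ with respect to $\nu$. The conditioning costs at most $\varepsilon/2$ in total variation, and (5) follows.

We turn to (b). Write $\bar g=g-\int g\,d\nu$. The map $g\mapsto\Pi^k\bar g$ is a contraction of $L^2$, and (22) bounds it from $L^\infty$ to $L^2$. By Riesz–Thorin interpolation, $\|\Pi^k\bar g\|\le C\exp(-c(k/\tau)^{1/3})\|g\|_4$. Hence
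$$\sum_{k\ge0}|\langle\bar g,\Pi^k\bar g\rangle|\le2\sum_{k\ge0}\|\Pi^k\bar g\|^2\le C\tau\|g\|_4^2,\tag{23}$$
which proves (2).

Let $Y_i$ be the integral of $f$ over $[P_{i-1},P_i]$, and let $\psi(y)=\mathbf E(Y_1\mid P_0=y)$. The integral is symmetric in the endpoints, so reversibility gives $\operatorname{Cov}(Y_1,Y_{k+2})=\langle\bar\psi,\Pi^k\bar\psi\rangle$ for $k\ge0$. By (9),
$$\mathbf EY_1^2\le\bar\ell\sqrt{12\lambda}\le C\tau\bar\ell^{\,2}.$$
In view of (23), the bound (3) will follow from $\|\psi\|_4\le C\bar\ell$.

We have $|\psi(y)|\le\sqrt{2\pi}\,\mathbf E[(Z\cdot n_y)_+|Z|\,t(y,Z)]$. By Hölder's inequality,
$$\psi(y)^4\le C\,\mathbf E\big[(Z\cdot n_y)_+t(y,Z)^4\eta^{5/2}\big]\Big(\mathbf E\big[(Z\cdot n_y)_+|Z|^{4/3}\eta^{-5/6}\big]\Big)^3 .$$
By (7), $\mathbf E\eta^{-9/10}\le C$. Another use of Hölder's inequality bounds the cubed factor by $Cm^2$, uniformly in $y$. By (8), the first expectation has $\nu$-integral at most $C(V/S)^4\mathbf E\eta^{-1/2}\le C(V/S)^4$. Thus $\|\psi\|_4\le C\sqrt m\,V/S\le C\bar\ell$, and (3) is proved.

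For the normalization by $T_n$, take $f\equiv1$ in (3) to get $\mathbf P(T_n<n\bar\ell/2)\le C\tau/n$. On this event the error of the time average is at most $2$. On its complement, apply (3) to $(f-\int f\,d\mu)/2$.

**8.** It remains to prove (c). Put the origin at the centroid, and let $\theta$ be a unit vector with $\operatorname{Var}_\mu(\theta\cdot x)=\lambda$. Let $g(x)$ be $10\,\theta\cdot x/\sqrt\lambda$ truncated to $[-1,1]$, and let $H=\{g>0\}$.

Each side of the hyperplane $\theta\cdot x=0$ has $\mu$-measure at least $1/e$ by Grünbaum's inequality, and the density of $\theta\cdot x$ is at most $\lambda^{-1/2}$. So each of the caps $\Omega\cap\{g=\pm1\}$ has volume at least $V/4$.

Let $h_\pm$ be the function $h$ of such a cap. Integrate the chord lengths of $\Omega$ over the projection of the cap. The Cauchy–Schwarz inequality and (8) give
$$(V/4)^2\le h_\pm(v)\cdot2V^2/h(v).$$
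Thus $h_\pm\ge h/32$, and averaging over $v$ shows that each cap has surface area at least $S/32$. Its flat base accounts for at most half of this, so
$$\nu(g=1)\ge\tfrac1{64},\qquad\nu(g=-1)\ge\tfrac1{64}.\tag{24}$$

Put $\xi=(\theta\cdot Z)^2$. By (8),
$$\mathcal E_-(g)\le\frac CS\,\mathbf E\int(Z\cdot n_y)_+\min\Big\{1,\frac{\xi\,t(y,Z)^2}\lambda\Big\}d\sigma\le C\,\mathbf E\min\Big\{\eta,\frac\xi{\tau_0\eta}\Big\}.$$
The event $\{\eta\le s\}$ restricts $Z$ to a symmetric convex set. By the Brascamp–Lieb inequality, such conditioning does not increase the variance of $\theta\cdot Z$. Hence (7) gives $\mathbf E[\xi;\eta\le s]\le4s$.

The event $\{\eta\le\tau_0^{-1/2}\}$ therefore contributes at most $C/\tau_0$ to the last expectation. So does each dyadic range of $\eta$ between $\tau_0^{-1/2}$ and $1$, and so does $\{\eta>1\}$. We conclude that
$$\mathcal E_-(g)\le C\tau_0^{-1}\log(2+\tau_0).\tag{25}$$
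If the projections have areas within a factor $K$, then $\eta\ge|Z|/(K\mathbf E|Z|)$. Thus $\mathbf E(\xi/\eta)\le K$, and the logarithm in (25) may be replaced by $K$.

Following Lyons and Zheng [19], write
$$g(P_{k+1})-g(P_{k-1})=[g(P_{k+1})-\Pi g(P_k)]-[g(P_{k-1})-\Pi g(P_k)].$$
For the stationary chain, the brackets are forward and backward martingale differences with second moments at most $2\mathcal E_-(g)$. Summing over odd $k$ and using Doob's inequality controls the even times. An odd time adds one step, whose square is at most the sum of the squares of all $n$ steps. Therefore
$$\mathbf E_\nu\max_{k\le n}\big(g(P_k)-g(P_0)\big)^2\le Cn\,\mathcal E_-(g).$$

For $n$ as in (c), with $c$ small enough, this maximum reaches $1$ with probability at most $2^{-13}$. Outside that event, a chain starting in $\{g=1\}$ stays in $H$, and a chain starting in $\{g=-1\}$ stays outside $H$. By convexity the same holds for the segments of the trajectory. With (24), this proves the first assertion of (c).

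For the second, start from $\nu$ conditioned on $\{g=1\}$, whose density is at most $64$. Then $\mathbf P(P_n\notin H)\le1/128$, whereas $\nu(\partial\Omega\setminus H)\ge1/64$. The theorem is proved. ∎
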